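# Which types of language learning from examples can be characterized by queries?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For indexable classes of recursive languages, Lange and Zilles characterized conservative learning, learning in the limit, and behaviorally correct learning from text by one-shot learning with queries. Jain, Lange, and Zilles then found that these characterizations break down for arbitrary classes of recursively enumerable languages. Their results leave open whether other queries would restore them.

This paper compares Gold-style learning with all query models at once, a query being an arbitrary yes/no question about the target. Learning in the limit has an exact characterization. Conservative and behaviorally correct learning have none, whatever queries and hypothesis spaces are admitted.

Under simple closure conditions on the queries, we also determine the best approximations to these two types. The strongest query model below conservative learning is set-driven learning. The strongest one below behaviorally correct learning is learning in the limit, and the weakest one above it is learning in the limit with a halting oracle. Finally, among query models with r.e. hypotheses that are closed under substitutions, exactly one lies between conservative and behaviorally correct learning, up to mutual simulation of queries. Its power is that of Gold's original model.

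*Key words:* Inductive inference, query learning, formal languages, recursion theory

## 1 Introduction

A learner in Gold's [12] model reads examples of a language and may revise its hypothesis without ever announcing that it has finished. A learner in Angluin's [2] model questions a teacher and must then commit to a single hypothesis. It is natural to ask when the freedom to revise can be traded for the freedom to ask.

For indexable classes of recursive languages, Lange and Zilles [17] showed that the trade is exact. Each of the three classical types of learning from text (conservative, in the limit, and behaviorally correct) coincides with one-shot learning from suitable superset or disjointness queries. Jain, Lange, and Zilles [13] asked whether these equalities reflect a common structure of the learning processes or only a feature of indexable classes. They examined the same queries on arbitrary classes of recursively enumerable (r.e.) languages and found that all three equalities fail.

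The failure of particular queries does not settle the question, since a better choice might repair each equality. Nor does it tell us how good the surviving inclusions are. We therefore let the query model vary. A query may be any property of the target language, with no bound on its complexity. We obtain four groups of results.

First, learning in the limit is exactly a query model. It suffices to extend disjointness queries from single words to finite sets of words. According as these queries are recursive, r.e., or r.e. in the halting problem $K$, they characterize set-driven learning, learning in the limit, or learning in the limit with oracle $K$ (Theorem 3).

Second, no query model whatsoever characterizes behaviorally correct or conservative learning (Theorems 4 and 5). Thus two of the three equalities cannot be repaired.

Third, the three models of Theorem 3 are optimal. Among query models satisfying mild regularity conditions, they are the strongest ones whose learners can be replaced, respectively, by conservative learners, by behaviorally correct learners, and by behaviorally correct learners with finitely many anomalies (Theorem 7). Among models closed under substitutions, the last two are also the weakest ones that can replace conservative and behaviorally correct learners, respectively (Theorem 8).

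Fourth, for such models within the reach of learning from text, one model is at least as powerful as another only if it can answer the other's queries (Theorem 9). Consequently, Gold's model determines its queries uniquely (Theorem 10). This characterization is similar in spirit to Lindström's [18] characterization of first-order logic.

The closest earlier work is [13,17]. For learning functions, Gasarch and Smith [11] and Stephan [20] compared limit learning with queries in particular logical languages. Theorem 3 is the elementary part of our analysis. Its second equation is a version for texts of the known correspondence between limits and jumps, see Brattka [5] and de Brecht [8]. The main contributions are the theorems that quantify over query models. Classical constructions used in their proofs are credited where they occur.

## 2 Preliminaries

For recursion theory we refer to Rogers [19]. Words are identified with natural numbers. As usual, $\varphi$ is a Gödel numbering, $W_i$ is the domain of $\varphi_i$, $W_{i,s}$ is the finite part of $W_i$ enumerated in $s$ steps, and $K$ is the halting problem. Angle brackets denote recursive codings of tuples. Finite sets are given by canonical indices, and $\subset$ denotes proper inclusion.

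A *language* is a non-empty r.e. subset of $\mathbb N$, and $\mathit{Fin}$ is the class of finite languages. A class is *indexable* if it is the range of a uniformly recursive family. We write
$$X\oplus Y=\{2x\mid x\in X\}\cup\{2y+1\mid y\in Y\},\qquad [Y,c,X]=Y\oplus(\{c\}\oplus X),$$
and call $c$ the *tag* of $[Y,c,X]$.

### 2.1 Gold-style language learning

A *text* for $L$ is an infinite sequence with range $L$. A *segment* of $L$ is a non-empty finite sequence $\sigma$ over $L$, and $\mathit{content}(\sigma)$ is its range. An *inductive inference machine* (IIM) is a total recursive function $M$ from segments to numbers, the output $i$ standing for $W_i$. A class belongs to one of the following inference types if some IIM meets the stated demand on every text for every $L$ in the class.

- $\mathit{LimTxt}$ [12]: the outputs converge to an index of $L$.
- $\mathit{ConsvTxt}$ [1]: they converge in this way, and an output $i$ is abandoned only after an example outside $W_i$ has been seen.
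- $\mathit{SdTxt}$ [14]: they converge to an index of $L$, and the IIM is *set-driven*, i.e., $M(\sigma)$ depends only on $\mathit{content}(\sigma)$.
- $\mathit{BcTxt}^a$ [7], for $a\in\mathbb N\cup\{*\}$: almost all outputs describe sets that differ from $L$ in at most $a$ elements (in finitely many if $a=*$).

We write $\mathit{BcTxt}$ for $\mathit{BcTxt}^0$. The suffix $[K]$ indicates that the IIM may use the oracle $K$. Kinber and Stephan [15] proved $\mathit{SdTxt}\subseteq\mathit{ConsvTxt}$. A class is *text-identifiable* if some function, recursive or not, identifies it in the sense of $\mathit{BcTxt}^*$.

We use two standard facts. First, if a function $M$ identifies $L$ in any of these senses, then it has a *locking sequence* for $L$ [4,14]. This is a segment $\sigma$ of $L$ such that, for every finite sequence $\tau$ over $L$, the output $M(\sigma\tau)$ is correct in the respective sense, and equals $M(\sigma)$ if convergence is demanded.

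Second, if $M$ conservatively identifies the finite language $\mathit{content}(\sigma)$, then $\mathit{content}(\sigma)\subset W_{M(\sigma)}$ is impossible. Indeed, $M$ could never abandon that hypothesis.

### 2.2 Language learning via arbitrary queries

A *teacher* is a sequence $T=(T_q)_{q\in\mathbb N}$ of arbitrary maps from languages to $\{0,1\}$. The value $T_q(L)$ is the answer to query $q$ when the target is $L$. A *hypothesis space* is an arbitrary sequence $(H_i)_{i\in\mathbb N}$ of subsets of $\mathbb N$. A *query learner* is an algorithm that asks queries and may halt with a single number $i$. It learns $L$ if, given the answers for $L$, it halts and $H_i=L$.

A *query model* $\mathcal Q$ consists of a non-empty set of teachers and a non-empty set of hypothesis spaces, each closed under interleaving two sequences. This closure merely allows a learner to use two admitted resources together. The *type* of $\mathcal Q$ is the collection of all classes learned by some query learner with a teacher and a hypothesis space of $\mathcal Q$. Every collection obtained in this way is a *query type*. All query inference types studied in [13] are query types in this sense.

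A teacher $T'$ *simulates* $T$ if one algorithm computes $T_q(L)$ from $q$, for all $q$ and all languages $L$, by asking $T'$ finitely many queries about $L$. A teacher is *available* in $\mathcal Q$ if some teacher of $\mathcal Q$ simulates it. Using finitely many available teachers does not enlarge the type.

A *cell* of $T$ is the set of all languages giving prescribed answers to finitely many prescribed queries. Each halting run of a learner determines a cell. This cell contains at most one language learned by that learner, because the run is the same on all its members.

We call $T$ *continuous* if for all $q$ and $L$ there is a finite language $D\subseteq L$ such that $T_q$ is constant on the languages $L'$ with $D\subseteq L'\subseteq L$. In that case, every cell containing $L$ contains all languages between some finite $D\subseteq L$ and $L$.

## 3 Known results for superset and disjointness queries

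Superset and disjointness queries ask whether $L\subseteq H_q$ and whether $L\cap H_q=\emptyset$, respectively. The resulting types are denoted by $\mathit{SupQ}$ and $\mathit{DisQ}$. A subscript indicates whether the space used for queries and hypotheses is uniformly recursive, r.e., or $K$-r.e. Restricted to indexable classes, the following equalities hold [17], see also Figure 1 in [13]:
$$
\begin{gathered}
\mathit{ConsvTxt}=\mathit{SupQ}_{\rm rec}=\mathit{DisQ}_{\rm rec},\qquad
\mathit{LimTxt}=\mathit{DisQ}_{\rm r.e.},\\
\mathit{BcTxt}=\mathit{LimTxt}[K]=\mathit{DisQ}_{K\text{-r.e.}}=\mathit{SupQ}_{K\text{-r.e.}}.
\end{gathered}\tag{1}
$$

For arbitrary classes, Jain, Lange, and Zilles [13] obtained
$$
\mathit{DisQ}_{\rm r.e.}\subset\mathit{LimTxt}\subset\mathit{SupQ}_{\rm r.e.}=\mathit{ConsvTxt}[K]\subset\mathit{LimTxt}[K]\subset\mathit{DisQ}_{K\text{-r.e.}}\subset\mathit{SupQ}_{K\text{-r.e.}}
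$$
and $\mathit{BcTxt}\subset\mathit{LimTxt}[K]$. They also showed that $\mathit{ConsvTxt}$ is incomparable with $\mathit{DisQ}_{\rm r.e.}$, and $\mathit{BcTxt}$ with $\mathit{SupQ}_{\rm r.e.}$.

From now on, target classes are arbitrary.

## 4 Learning with arbitrary queries

We begin with two properties of query models. The first says that learnable classes can be glued along a cell.

**Lemma 1** *Let $\mathcal I$ be the type of a query model and $U$ a cell of one of its teachers. If $\mathcal C_0,\mathcal C_1\in\mathcal I$, then $(\mathcal C_0\cap U)\cup(\mathcal C_1\setminus U)\in\mathcal I$.*

*Proof.* Ask the queries defining $U$, and then run the appropriate learner. □

The second turns the argument behind Angluin's tell-tale sets [1] into a constraint on individual queries. For a topological view of tell-tales, see de Brecht and Yamamoto [9].

**Lemma 2** *Suppose the type of a query model contains $\mathit{Fin}$ and all one-element classes, and consists of text-identifiable classes. Then every teacher of the model is continuous.*

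*Proof.* Fix a teacher $T$ and a query $q$. We first find, for each language $L$, a finite language $D_L\subseteq L$ such that $T_q(F)=T_q(L)$ for all finite $F$ with $D_L\subseteq F\subseteq L$.

For finite $L$, take $D_L=L$. For infinite $L$, let $U=\{L'\mid T_q(L')=T_q(L)\}$. By Lemma 1, some function $N$ identifies $\{L\}\cup(\mathit{Fin}\setminus U)$ in the sense of $\mathit{BcTxt}^*$. Let $\sigma$ be a locking sequence for $L$ and put $D_L=\mathit{content}(\sigma)$. If $F$ is finite and $D_L\subseteq F\subseteq L$, then $N$ conjectures infinite sets on all extensions of $\sigma$ over $F$. So $N$ fails on $F$, whence $F\in U$.

Now let $L'$ be any language with $D_L\subseteq L'\subseteq L$. Then $T_q(L')=T_q(D_L\cup D_{L'})=T_q(L)$. □

### 4.1 Results for co-occurrence queries

Let $V$ be a set of finite sets. We say that $V$ *occurs in* $L$ if some member of $V$ is a subset of $L$. A *co-occurrence query* asks whether $V$ occurs in the target. When all members of $V$ are singletons, this is a disjointness query. In particular, membership queries are included.

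The model $\mathit{CoQ}_{\rm rec}$ has one teacher for each uniformly recursive family $(V_q)_{q\in\mathbb N}$ of such queries. The models $\mathit{CoQ}_{\rm r.e.}$ and $\mathit{CoQ}_{K\text{-r.e.}}$ are defined with uniformly r.e. and uniformly $K$-r.e. families. In all three, the hypothesis spaces are the uniformly r.e. ones, so hypotheses may be taken to be $W$-indices. We use the same symbols for the types of these models.

**Theorem 3** $\mathit{CoQ}_{\rm rec}=\mathit{SdTxt}$, $\ \mathit{CoQ}_{\rm r.e.}=\mathit{LimTxt}$, *and* $\mathit{CoQ}_{K\text{-r.e.}}=\mathit{LimTxt}[K]$.

*Proof.* We treat the last two equations together, using the oracle $K$ for the third.

Suppose $M$ identifies $\mathcal C$ in the limit. Put
$$V_{\sigma,e}=\{\mathit{content}(\tau)\mid M(\sigma\tau)\ne e\},$$
where $\tau$ may be empty. These sets are uniformly r.e. relative to the oracle of $M$. A query learner searches for a pair $(\sigma,e)$ such that $\sigma$ is a segment of the target $L$ and $V_{\sigma,e}$ does not occur in $L$. It then returns $e$. For $L\in\mathcal C$, a locking sequence supplies such a pair. For any such pair, $M$ converges to $e$ on every text for $L$ starting with $\sigma$, so $W_e=L$.

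Conversely, let $P$ be a query learner using $(V_q)_{q\in\mathbb N}$. On a segment $\sigma$ of length $n$, run $P$ for $n$ steps. Answer query $q$ with 'yes' iff a subset of $\mathit{content}(\sigma)$ enters $V_q$ within $n$ steps. Output the hypothesis of $P$ if there is one, and $0$ otherwise. If $P$ learns the target, its true run involves finitely many queries, and the simulation eventually reproduces that run.

For the first equation, regard a set-driven IIM as a recursive function $g$ on finite languages. The sets $V_D=\{F\mid g(D\cup F)\neq g(D)\}$ are uniformly recursive. As above, it suffices to find $D\subseteq L$ such that $V_D$ does not occur in $L$, and to return $g(D)$.

Conversely, let $P$ use a uniformly recursive family. The answers for a finite language $F$ are then computable from $F$. Run $P$ with these answers for $\mathrm{card}(F)$ steps. Let $g(F)$ be its hypothesis if it halts, and an index of $F$ otherwise. If $P$ learns a finite language $L$, then $g(L)$ is correct in either case. If $P$ learns an infinite language $L$, then $g$ reproduces its run on every sufficiently large $F\subseteq L$ that contains witnesses for the 'yes' answers. □

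### 4.2 Results for all query models

For the other two classical types, no choice of queries works. The next two theorems make no assumption about teachers or hypothesis spaces.

**Theorem 4** *$\mathit{BcTxt}$ is not a query type.*

*Proof.* Define
$$S=\{\langle x,t\rangle\mid \varphi_x(x)\text{ is defined and }t\le\varphi_x(x)\},\qquad R_x=\{\langle x,t\rangle\mid t\in\mathbb N\}.$$
Consider the classes
$$\mathcal C_0=\{S\cup F\mid F\text{ a finite set}\},\qquad \mathcal C_1=\{S\cup R_x\mid x\in\mathbb N\}.$$

The first is a standard kind of example [14]. It is in $\mathit{BcTxt}$, by conjecturing $S\cup\mathit{content}(\sigma)$. The second is in $\mathit{LimTxt}$. On a segment of length $n$, take the least example $\langle x,t\rangle$ not enumerated into $S$ within $n$ steps, if there is one, and output a fixed index of $S\cup R_x$. On a text for $S\cup R_x$, the chosen example converges to $\min(R_x\setminus S)$.

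*Claim.* $\{S\}\cup\mathcal C_1\notin\mathit{BcTxt}$.

*Proof of Claim.* Suppose $N$ identifies this class, and let $\sigma$ be a locking sequence for $S$. Given $x$, search for a sequence $\tau$ over $S\cup R_x$ and a number $t$ such that

- $\tau$ contains no $\langle x,t'\rangle$ with $t'>t$, and
- $\langle x,t+1\rangle\in W_{N(\sigma\tau)}$.

The search is effective, and it succeeds because $N$ identifies $S\cup R_x$. By the recursion theorem, there is an $x$ such that $\varphi_x(x)$ is the number $t$ found for $x$. The corresponding $\tau$ is then a sequence over $S$, whereas $\langle x,t+1\rangle\notin S$. This contradicts the choice of $\sigma$. *qed Claim.*

Assume that $\mathit{BcTxt}$ is the type of a query model. By Lemma 2, its teachers are continuous. Take a query learner for $\mathcal C_0$, and let $U$ be the cell of its run on $S$. Then $U\cap\mathcal C_0=\{S\}$.

Suppose $U$ contains a language $L\supset S$. Choose a finite $D\subseteq L$ such that all languages between $D$ and $L$ lie in $U$, and choose $y\in L\setminus S$. Then $S\cup D\cup\{y\}$ is a second member of $U\cap\mathcal C_0$, which is impossible.

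Hence $U\cap\mathcal C_1=\emptyset$. Lemma 1 now gives $\{S\}\cup\mathcal C_1\in\mathit{BcTxt}$, contrary to the claim. □

**Theorem 5** *$\mathit{ConsvTxt}$ is not a query type.*

*Proof.* Let $A$ and $B$ be disjoint, recursively inseparable r.e. sets, and put
$$\mathcal C_0=\{A\oplus\mathbb N\}\cup\{G\in\mathit{Fin}\mid 2x\in G\text{ for some }x\in B\}.$$
A conservative IIM for $\mathcal C_0$ conjectures $A\oplus\mathbb N$ until it discovers an example $2x$ with $x\in B$. Afterwards it outputs a fixed index for the set of examples seen. The classes $\mathit{Fin}$ and $\mathcal F=\{F\oplus\mathbb N\mid F\in\mathit{Fin}\}$ are also in $\mathit{ConsvTxt}$.

Assume that $\mathit{ConsvTxt}$ is a query type. Take a query learner for $\mathcal C_0$, and let $U$ be the cell of its run on $A\oplus\mathbb N$. No finite member of $\mathcal C_0$ lies in $U$. By Lemma 2, there is a finite $D\subseteq A\oplus\mathbb N$ such that all languages between $D$ and $A\oplus\mathbb N$ lie in $U$. By Lemma 1, there are conservative IIMs
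$$N_0\ \text{ for }\ (\mathit{Fin}\cap U)\cup(\mathcal F\setminus U),\qquad N_1\ \text{ for }\ (\mathcal F\cap U)\cup(\mathit{Fin}\setminus U).$$

Given $x$, let $L_x=D\cup(\{x\}\oplus\mathbb N)$. Search for $i\in\{0,1\}$ and a segment $\sigma$ of $L_x$ with
$$D\cup\{2x\}\subseteq\mathit{content}(\sigma)\subset W_{N_i(\sigma)}.$$
This condition is r.e. The search succeeds, since $L_x\in\mathcal F$ is identified by one of the two IIMs.

Let $G=\mathit{content}(\sigma)$ for the pair found. By conservativeness, $G$ is not in the class assigned to $N_i$. If $x\in A$, then $D\subseteq G\subseteq A\oplus\mathbb N$, so $G\in U$ and $i=1$. If $x\in B$, then $G\in\mathcal C_0$, so $G\notin U$ and $i=0$. Thus the recursive map $x\mapsto i$ separates $A$ from $B$, a contradiction. □

Both theorems remain true if membership queries are present and superset, subset, disjointness, or equivalence queries come with adversarially chosen counterexamples. Lemmas 1 and 2 still apply to the yes/no parts of the answers. For a fixed query and a fixed counterexample $x$, the legality of that reply depends only on whether $x$ is in the target. Hence the languages for which a given run is legal again form a cell, and the two proofs are unchanged.

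### 4.3 Results for regular query models

We next ask how closely query learning can approach these types from below. A query model is *regular* if it satisfies the following conditions.

- **(R1)** Its hypothesis spaces are the uniformly r.e. families.
- **(R2)** Membership queries are available, and its type contains all indexable classes in $\mathit{SdTxt}$.
- **(R3)** For each of its teachers $T$, there is an available teacher $T'$ with $T'_q(L\oplus X)=T_q(L)$ for all $q$, all languages $L$, and all r.e. sets $X$.

Condition (R3) says that whatever may be asked about the target may also be asked about its left half. The three co-occurrence models are regular. So are the models with r.e. hypotheses and uniformly recursive, r.e., or $K$-r.e. superset or disjointness queries. For these, (R2) follows from (1), and (R3) follows by replacing $H_q$ with $H_q\oplus\mathbb N$ or $H_q\oplus\emptyset$, respectively.

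The main tool is a class whose learners are forced to reveal the answers of the teacher. For a teacher $T$ and a class $\mathcal E$, let $\mathcal D(T,\mathcal E)$ consist of all $Z=[L,\langle q,v,j\rangle,X]$, with $L$ a language, $X$ r.e., and $v\in\{0,1\}$, such that
$$\big(T_q(L)=v\text{ and }Z=W_j\big)\qquad\text{or}\qquad\big(T_q(L)\ne v\text{ and }Z\in\mathcal E\big).$$

**Lemma 6** *Let $T$ be a teacher of a regular model with type $\mathcal I$. If $\mathcal E\in\mathcal I$, then $\mathcal D(T,\mathcal E)\in\mathcal I$.*

*Proof.* Find the tag $\langle q,v,j\rangle$ by membership queries, and obtain $T_q(L)$ by (R3). If the answer is $v$, return $j$. Otherwise run a learner for $\mathcal E$. □

We will repeatedly use the following consequence of the recursion theorem:
$$\text{for all }L,q,v\text{ there is a }j\text{ with }W_j=[L,\langle q,v,j\rangle,\mathbb N].\tag{2}$$

**Theorem 7** *Let $\mathcal I$ be the type of a regular query model.*

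1. *$\mathcal I\subseteq\mathit{ConsvTxt}$ iff $\mathcal I\subseteq\mathit{SdTxt}$.*
2. *$\mathcal I\subseteq\bigcup_{n\in\mathbb N}\mathit{BcTxt}^n$ iff $\mathcal I\subseteq\mathit{LimTxt}$.*
3. *$\mathcal I\subseteq\mathit{BcTxt}^*$ iff $\mathcal I\subseteq\mathit{LimTxt}[K]$.*

*Proof.* For the directions from right to left, only $\mathit{LimTxt}[K]\subseteq\mathit{BcTxt}^*$ needs a comment. Write a $K$-recursive IIM as $M(\sigma)=\lim_s h(\sigma,s)$ with $h$ recursive. Then $\bigcup_s W_{h(\sigma,s),s}$ is uniformly r.e. in $\sigma$ and differs finitely from $W_{M(\sigma)}$.

For the other directions, fix a teacher $T$ of the model. It is continuous by Lemma 2. By Theorem 3, it suffices to show that $T$ is available in $\mathit{CoQ}_{\rm rec}$, $\mathit{CoQ}_{\rm r.e.}$, or $\mathit{CoQ}_{K\text{-r.e.}}$, respectively. Throughout, $c$ abbreviates $\langle q,v,j\rangle$.

*Proof of Part 1.* By Lemma 6, some IIM $N$ identifies $\mathcal D(T,\mathit{Fin})$ conservatively. For $F\in\mathit{Fin}$, we have $T_q(F)=v$ iff there are $j$, a finite set $E$, and a segment $\sigma$ with
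$$\mathit{content}(\sigma)=[F,c,E]\subset W_{N(\sigma)}.$$
Indeed, if $T_q(F)=v$, then $N$ identifies $[F,c,\mathbb N]$ for the $j$ given by (2). A long enough initial segment of a text for this language is as required. If $T_q(F)\ne v$, then every finite $[F,c,E]$ belongs to $\mathcal D(T,\mathit{Fin})$, and conservativeness excludes such a segment.

The condition is r.e. for both values of $v$, so $T_q(F)$ is computable from $q$ and $F$. Consequently, the sets
$$V_{q,D}=\{F\mid T_q(D\cup F)\ne T_q(D)\},\qquad D\in\mathit{Fin},$$
are uniformly recursive. To answer $q$ for a target $L$, search for $D\subseteq L$ such that $V_{q,D}$ does not occur in $L$. By continuity, such a $D$ exists, and every such $D$ satisfies $T_q(D)=T_q(L)$.

*Proof of Part 2.* We use the opposition between self-describing functions and functions of finite support, known from the non-union theorem of Barzdins [3] and Blum and Blum [4].

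For a finite or infinite binary sequence $\alpha$, let $\mathrm{gr}(\alpha)=\{2k+\alpha(k)\mid k<|\alpha|\}$. Put $z(k)=8k+3$. Then $z(k)\in[Y,c,\mathrm{gr}(\alpha)]$ iff $k<|\alpha|$ and $\alpha(k)=0$. Let
$$\mathcal Z=\{[F,d,\mathrm{gr}(\alpha0^\omega)]\mid F\in\mathit{Fin},\ d\in\mathbb N,\ \alpha\text{ finite}\}.$$
This class is indexable. It is in $\mathit{SdTxt}$, since $F$, $d$, and the finitely many places with value $1$ can be collected from the examples. By (R2) and Lemma 6, there are an $n$ and an IIM $N$ that identifies $\mathcal D(T,\mathcal Z)$ in the sense of $\mathit{BcTxt}^n$.

A *position* for $c$ is a triple $p=(\sigma,D,\alpha)$ with $D\in\mathit{Fin}$, $\alpha$ finite, and $\mathit{content}(\sigma)=[D,c,\mathrm{gr}(\alpha)]$. Let $V_p$ consist of the finite sets $F$ for which there are $m\in\mathbb N$ and an extension $\sigma'$ of $\sigma$ such that

- $\mathit{content}(\sigma')=[D\cup F,c,\mathrm{gr}(\alpha0^m)]$, and
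- $z(k)\in W_{N(\sigma')}$ for at least $n+1$ numbers $k\ge|\alpha|+m$.

The sets $V_p$ are uniformly r.e.

*Claim.* $T_q(L)=v$ iff there are $j$ and a position $p=(\sigma,D,\alpha)$ for $\langle q,v,j\rangle$ such that $D\subseteq L$ and $V_p$ does not occur in $L$.

*Proof of Claim.* First let $T_q(L)\neq v$, and consider any $j$ and any position $p$ for $c$ with $D\subseteq L$. By continuity, there is a finite $F$ with $D\subseteq F\subseteq L$ and $T_q(F)\ne v$. Thus $N$ identifies $[F,c,\mathrm{gr}(\alpha0^\omega)]$.

Present this language by the text consisting of $\sigma$, then the numbers $2x$ with $x\in F$, and then $z(|\alpha|),z(|\alpha|+1),\dots$. On a long enough initial segment, the hypothesis of $N$ omits at most $n$ elements of the language. That segment witnesses $F\in V_p$. So $V_p$ occurs in $L$.

Now let $T_q(L)=v$. Suppose that $V_p$ occurs in $L$ for all $j$ and all positions $p$ for $\langle q,v,j\rangle$ with $D\subseteq L$. Fix a recursive enumeration $x_0,x_1,\dots$ of $L$. Uniformly in $j$, construct positions $p_s=(\sigma_s,D_s,\alpha_s)$ for $c$ with $D_s\subseteq L$. Let $D_0=\{x_0\}$, let $\alpha_0$ be empty, and let $\sigma_0$ list $[D_0,c,\emptyset]$. Stage $s$ consists of three steps.

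- Search for $F\in V_{p_s}$ with $F\subseteq L$, together with witnesses $m$, $\sigma'$, and $k_0<\dots<k_n$. (\* The search is effective, and it succeeds by assumption. \*)
- Let $\alpha_{s+1}$ be $\alpha_s0^m$ followed by ones up to length $k_n+1$. Let $D_{s+1}=D_s\cup F\cup\{x_{s+1}\}$.
- Extend $\sigma'$ to a segment $\sigma_{s+1}$ with content $[D_{s+1},c,\mathrm{gr}(\alpha_{s+1})]$.

The $\alpha_s$ converge to an infinite sequence $f$, and the $\sigma_s$ converge to a text for $Z=[L,c,\mathrm{gr}(f)]$. By the recursion theorem, we may choose $j$ with $W_j=Z$. Then $Z\in\mathcal D(T,\mathcal Z)$.

However, each stage produces a new initial segment $\sigma'$ of this text for which $W_{N(\sigma')}$ contains $z(k_0),\dots,z(k_n)$. These $n+1$ numbers lie outside $Z$, because $f(k_0)=\dots=f(k_n)=1$. So $N$ fails on $Z$, a contradiction. *qed Claim.*

To answer $q$, search through all $v$, $j$, and $p$, testing the condition of the claim by r.e. co-occurrence queries. The search halts, and the value $v$ found is $T_q(L)$.

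*Proof of Part 3.* Let $N$ identify $\mathcal D(T,\mathit{Fin})$ in the sense of $\mathit{BcTxt}^*$. Consider segments $\sigma$ with content $[D,c,E]$, where $D\in\mathit{Fin}$. Let $V_\sigma$ consist of the finite sets $F$ such that $W_{N(\sigma')}$ is finite for some extension $\sigma'$ of $\sigma$ with content $[D\cup F,c,E]$. Finiteness of an r.e. set is $\Sigma_2$, so the $V_\sigma$ are uniformly $K$-r.e.

We show that $T_q(L)=v$ iff, for some $j$ and some such $\sigma$, we have $D\subseteq L$ and $V_\sigma$ does not occur in $L$.

If $T_q(L)=v$, choose $j$ by (2). Take a locking sequence $\sigma$ for $[L,c,\mathbb N]$, extended if necessary so that its content has the required form. All its extensions over this language yield infinite hypotheses. So $V_\sigma$ does not occur in $L$.

If $T_q(L)\ne v$, consider any $j$ and $\sigma$ with $D\subseteq L$. By continuity, there is a finite $F$ with $D\subseteq F\subseteq L$ and $T_q(F)\neq v$. Then $N$ identifies the finite language $[F,c,E]$. It therefore conjectures a finite set on some extension of $\sigma$ with that content, and $F\in V_\sigma$.

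A search as in Part 2 now answers $q$. □

Part 2 excludes every inference type $\mathcal I$ with $\mathit{LimTxt}\subset\mathcal I\subseteq\bigcup_n\mathit{BcTxt}^n$ from being the type of a regular query model. This covers, for example, all levels of Case's [6] vacillatory hierarchy above $\mathit{LimTxt}$.

### 4.4 Results for closed query models

For approximations from above, we use a stronger form of (R3). A *substitution* assigns an r.e. set $s(x)$ to each word $x$, and maps $L$ to $s(L)=\bigcup_{x\in L}s(x)$. A family $(s_c)_{c\in\mathbb N}$ of substitutions is *uniform* if $s_c(x)$ is uniformly r.e. in $c$ and $x$.

A query model is *closed* if it satisfies (R1) and, for each of its teachers $T$ and each uniform family of substitutions, some available teacher $T'$ satisfies
$$T'_{\langle q,c\rangle}(L)=T_q(s_c(L))\qquad\text{whenever }s_c(L)\ne\emptyset.$$
Thus any learner can be run on images of the target.

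The models $\mathit{CoQ}_{\rm r.e.}$ and $\mathit{CoQ}_{K\text{-r.e.}}$ are closed: replace $V$ by $\{F\mid V\text{ occurs in }s_c(F)\}$. Similarly, r.e. and $K$-r.e. disjointness queries give closed models when combined with r.e. hypotheses.

**Theorem 8** *Let $\mathcal I$ be the type of a closed query model.*

1. *If $\mathit{SdTxt}\subseteq\mathcal I$, and in particular if $\mathit{ConsvTxt}\subseteq\mathcal I$, then $\mathit{LimTxt}\subseteq\mathcal I$.*
2. *If $\mathit{BcTxt}\subseteq\mathcal I$, then $\mathit{LimTxt}[K]\subseteq\mathcal I$.*

*Proof of Part 1.* By Theorem 3, a class $\mathcal C\in\mathit{LimTxt}$ is learnable with a uniformly r.e. family $(V_q)_{q\in\mathbb N}$ of co-occurrence queries. The sets
$$V'_q=\{G\oplus\{t\}\mid G\text{ enters }V_q\text{ within }t\text{ steps}\}$$
are uniformly recursive, and $V'_q$ occurs in $L\oplus\mathbb N$ iff $V_q$ occurs in $L$. Hence $\{L\oplus\mathbb N\mid L\in\mathcal C\}\in\mathit{SdTxt}\subseteq\mathcal I$.

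Run a learner for this class on the image of the target under $x\mapsto\{x\}\oplus\mathbb N$, and return an index for the left half of its hypothesis. This learns $\mathcal C$.

*Proof of Part 2.* Let $Y_e=\{x\mid \langle x,k\rangle\in W_e\text{ for all }k\}$. From a $\Pi_2$ definition of a set, one can compute an $e$ such that the set is $Y_e$.

*Claim.* The teacher answering the queries '$L\subseteq Y_e$?' is available.

*Proof of Claim.* We map every target into a single class in $\mathit{BcTxt}$, using Dekker's [10] deficiency sets.

Uniformly in $e$, choose a recursive one-one enumeration $a_0,a_1,\dots$ of $W_e\oplus\mathbb N$. Call $t$ *true* if $a_t<a_r$ for all $r>t$. There are infinitely many true numbers, and $a_t$ increases along them. The set $J_e$ of numbers that are not true is r.e. uniformly in $e$. Let $\mathcal B$ consist of the languages
$$\{e\}\oplus J_e\qquad\text{and}\qquad\{e\}\oplus(J_e\cup\{u\mid u\ge t\}),$$
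for all $e$ and all $t$ that are true for $e$.

We first verify $\mathcal B\in\mathit{BcTxt}$. Once $e$ is known, the IIM conjectures $\{e\}\oplus(J_e\cup X)$. Here, for each $t$ seen in the right half of the data, $X$ contains all $u\ge t$ such that $a_t\le a_r$ for $t\le r\le u$.

A true $t$ contributes all $u\ge t$. If $t$ is not true and contributes $u$, then some $r>u$ satisfies $a_r<a_t\le a_u$, so $u\in J_e$. The hypotheses are therefore correct as soon as $e$ and the least true number in the right half of the target, if there is one, have appeared.

Next define
$$X_{e,y}=J_e\cup\{t\mid y<a_t\text{ and }y\notin\{a_0,\dots,a_t\}\}.$$
If $y\in W_e\oplus\mathbb N$, then no $t$ in the second set is true, so $X_{e,y}=J_e$. Otherwise $X_{e,y}=J_e\cup\{u\mid u\geq t\}$, where $t$ is the least true number with $a_t>y$. Consider the uniform family of substitutions
$$s_e(x)=\{e\}\oplus\bigcup_{k\in\mathbb N}X_{e,2\langle x,k\rangle}.$$
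A non-empty union of final segments of $\mathbb N$ equals one of them. Hence $s_e(L)\in\mathcal B$ for every language $L$. Moreover,
$$s_e(L)=\{e\}\oplus J_e\quad\text{iff}\quad L\subseteq Y_e.$$

Take a query learner for $\mathcal B$. Run it on $s_e(L)$ and, using a constant substitution, on $\{e\}\oplus J_e$. Both runs halt. If the two languages are equal, the runs are identical. If they differ, so do the returned indices. Comparing these two numbers thus decides whether $L\subseteq Y_e$. *qed Claim.*

We finish with the search used in the proof of Theorem 8 in [13]. The queries of the claim decide membership in $L$ and the relation $L\subseteq W_i$. They also decide every $\Pi_2$ sentence, by means of the set that is $\mathbb N$ if the sentence holds and empty otherwise.

Let a $K$-recursive IIM $M$ identify $\mathcal C$ in the limit. Search for a segment $\sigma$ of the target $L$ and an $i$ such that $L\subseteq W_i$ and
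$$M(\sigma\tau)=i\quad\text{for all finite sequences }\tau\text{ over }W_i.$$
The displayed condition is $\Pi_2$. For $L\in\mathcal C$, a locking sequence supplies such a pair. For any such pair, $M$ converges to $i$ on a text for $L$, so $W_i=L$. Returning $i$ learns $\mathcal C$. □

The next theorem shows that an inclusion between such query types always comes from a simulation of the queries themselves.

**Theorem 9** *Let $\mathcal Q$ be a regular model with type $\mathcal I$. Let $\mathcal Q'$ be a closed model whose type $\mathcal I'$ consists of text-identifiable classes. Then $\mathcal I\subseteq\mathcal I'$ iff every teacher of $\mathcal Q$ is available in $\mathcal Q'$.*

*Proof.* Sufficiency is immediate from (R1). For necessity, assume $\mathcal I\subseteq\mathcal I'$. By Lemma 2, the teachers of both models are continuous. Let $T$ be a teacher of $\mathcal Q$. By Lemma 6, some learner $P$ of $\mathcal Q'$ learns $\mathcal D(T,\mathit{Fin})$. We show that
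$$T_q(L)=v\quad\text{iff}\quad P\text{ halts on }[L,\langle q,v,j\rangle,\mathbb N]\text{ for some }j.$$

If $T_q(L)=v$, take $j$ from (2). Conversely, suppose $P$ halts on $[L,c,\mathbb N]$ with $c=\langle q,v,j\rangle$, although $T_q(L)\ne v$. By continuity of both teachers, there is a finite language $F\subseteq L$ with $T_q(F)\ne v$ such that $[F,c,\{0,\dots,m\}]$ lies in the cell of this run for all large $m$. These are distinct members of $\mathcal D(T,\mathit{Fin})$, a contradiction.

The maps $L\mapsto[L,c,\mathbb N]$ form a uniform family of substitutions. So $T_q(L)$ can be found in $\mathcal Q'$ by dovetailing these runs over all $v$ and $j$. □

Together, the results single out Gold's original model.

**Theorem 10** *Let $\mathcal Q$ be a closed query model whose type $\mathcal I$ satisfies*
$$\mathit{SdTxt}\subseteq\mathcal I\subseteq\bigcup_{n\in\mathbb N}\mathit{BcTxt}^n.$$
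*Then $\mathcal I=\mathit{LimTxt}$, and the same teachers are available in $\mathcal Q$ as in $\mathit{CoQ}_{\rm r.e.}$.*

*Proof.* We check that $\mathcal Q$ is regular. The substitution $2x\mapsto\{x\}$, $2x+1\mapsto\emptyset$ gives (R3). Since $\mathit{Fin}\in\mathcal I$, some query distinguishes $\{0\}$ from $\{0,1\}$. Apply it after the substitution that sends $y$ to $\{0,1\}$ and all other words to $\{0\}$. This answers the membership query for $y$, so (R2) holds.

Theorems 7 and 8 now give $\mathcal I=\mathit{LimTxt}$. By Theorem 3, the two models have the same type, and Theorem 9 applies in both directions. □

## 5 Discussion

Figure 1 summarizes the comparison.

| Gold-style type | Is it a query type? | Largest regular query type below it | Least closed query type above it |
|---|---|---|---|
| $\mathit{ConsvTxt}$ | no | $\mathit{SdTxt}=\mathit{CoQ}_{\rm rec}$ | $\mathit{LimTxt}=\mathit{CoQ}_{\rm r.e.}$ |
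| $\mathit{LimTxt}$ | yes | itself | itself |
| $\mathit{BcTxt}$ | no | $\mathit{LimTxt}=\mathit{CoQ}_{\rm r.e.}$ | $\mathit{LimTxt}[K]=\mathit{CoQ}_{K\text{-r.e.}}$ |

Fig. 1. The three classical types and their best approximations by query learning, according to Theorems 3, 4, 5, 7, and 8.

The question of [13] about the cause of the equalities (1) thus has two answers. Learning in the limit shares its structure with a query model, and for indexable classes disjointness queries already exhaust that model. Conservative and behaviorally correct learning do not. On indexable classes, each of them coincides with a neighboring query type, namely $\mathit{SdTxt}$ (cf. Lange and Zeugmann [16]) and $\mathit{LimTxt}[K]$, respectively.

Two features of our results might appear dispensable. The first is that co-occurrence queries concern finite sets of unbounded size. The following construction, in the style of Post's simple set [19], shows that no fixed bound suffices. The case $k=1$ corresponds to Part 2 of Theorem 1 in [13].

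**Theorem 11** *For each $k\ge1$, some class is learnable with recursive co-occurrence queries about sets of size at most $k+1$, but not with r.e. co-occurrence queries about sets of size at most $k$.*

*Proof.* Divide the positive integers into consecutive blocks $B_0,B_1,\dots$ of size $k+1$. Let each $i$ code a pair $(V,D)$, where $V$ is an r.e. set of finite sets and $D$ is finite. Enumerate a language $S$ as follows. Put $0$ into $S$. For each $i$, search for $G\in V$ with $\mathrm{card}(G)\le k$ and $G\subseteq D\cup B_i$, and add $G\cap B_i$ for the first such $G$ found. Then $S$ includes no block.

Let $\mathcal C$ consist of $S$ and all finite languages that include a block. One query about $\{B_i\mid i\in\mathbb N\}$ tells whether the target is $S$. If it is not, the target is finite and can be found by recursive disjointness queries.

Suppose a learner with the bound $k$ learns $\mathcal C$, and consider its run on $S$. Let the finite set $D\subseteq S$ contain witnesses for all 'yes' answers. Let $V$ be the union of the queries answered 'no', and let $i$ code $(V,D)$. The run on $D\cup B_i\in\mathcal C$ must be different. All 'yes' answers remain valid for this language, so $V$ occurs in it. Hence the search for $i$ finds some $G\in V$, and $G\subseteq D\cup(G\cap B_i)\subseteq S$. But $V$ does not occur in $S$, a contradiction. □

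The second feature is condition (R3). Without it, a single additional query refutes Part 2 of Theorem 7.

**Theorem 12** *There is a query model satisfying (R1) and (R2) whose type $\mathcal I$ fulfills $\mathit{LimTxt}\subset\mathcal I\subset\mathit{BcTxt}$.*

*Proof.* Let $\kappa(n)=\varphi^K_n(n)+1$ if this is defined, and $\kappa(n)=0$ otherwise. No total $K$-recursive function bounds $\kappa$ everywhere. The relation $k\ge\kappa(n)$ is $\Pi_2$, so there are uniformly r.e. sets $E_{n,k}$ that are infinite iff $k\ge\kappa(n)$. Add to $\mathit{CoQ}_{\rm r.e.}$ the query whether the target belongs to
$$U=\{L\mid \mathrm{card}(L)\ge\kappa(\min L)\}.$$
Conditions (R1) and (R2) and the inclusion $\mathit{LimTxt}\subseteq\mathcal I$ are inherited.

Put $L_n=\{x\mid x\ge n\}$. The class $\{L_n\mid n\in\mathbb N\}\cup(\mathit{Fin}\setminus U)$ is in $\mathcal I$ by Lemma 1. Suppose $M$ identifies it in the limit. Using $K$, we can find a segment $\sigma$ of $L_n$ that contains $n$ and satisfies $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $L_n$. Then $M$ fails on $\mathit{content}(\sigma)$, so this set lies in $U$. Its cardinality is a $K$-recursive bound on $\kappa(n)$, a contradiction.

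Now let $\mathcal C\in\mathcal I$. Fixing the answer to the new query as 'yes' shows, by Theorem 3, that some IIM $M$ identifies $\mathcal C\cap U$ in the limit. Given $\sigma$, let $n$ be the minimum and $k$ the cardinality of its content. Conjecture the set that contains $\mathit{content}(\sigma)$ and, provided $E_{n,k}$ has at least $|\sigma|$ elements, also $W_{M(\sigma)}$.

For a target in $\mathcal C\cap U$, the proviso eventually always holds. For a target outside $U$, which is finite, it eventually always fails. In both cases almost all conjectures are correct. So $\mathcal I\subseteq\mathit{BcTxt}$, and the inclusion is proper by Theorem 4. □

We do not know whether a non-regular model can characterize a vacillatory type above $\mathit{LimTxt}$, or whether closure under substitutions can be weakened to regularity in Part 2 of Theorem 8.
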